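# The Price of Polynomial-Time Training of Modular Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modular neural network sends each input to one of $M$ linear agents, chosen by a single gate. This paper determines how many agents a polynomial-time algorithm needs in order to match the training error of the best $M$-agent network when the input dimension $R$ is fixed. For every $\delta>0$, a deterministic algorithm matches that error on arbitrary data with $O(M^{\lceil R/2\rceil+\delta})$ agents. Under a planted clique hypothesis, no polynomial-time algorithm does so with $M^{\lceil R/2\rceil-\delta}$ agents. The same exponent governs estimation from $N$ noisy samples. Up to logarithmic factors, the optimal mean squared error is $M/N$. Assuming that planted clique is hard in hypergraphs, the optimal polynomial-time rate is $M^{\lceil R/2\rceil}/N$ when $M$ is a small power of $N$. In even dimensions this rate also holds for max-affine regression.

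**Keywords:** modular neural networks, mixtures of experts, piecewise affine regression, overparameterization, statistical-computational gaps

## 1 Introduction

A modular network, or hard-gated mixture of experts [15], approximates a function on $\mathbb R^R$ by using different linear models in different regions. Its output is

$$\hat y(z)=\phi_m^Tz+c_m,\qquad m=\arg\max_{1\le m'\le M}a_{m'}(z),\tag{1}$$

where $a_m$ is the activity level of the $m$th agent. Once the regions are known, the agents are found by least squares. The difficulty lies in choosing the regions.

Szymanski, Lemmon, and Bett [25] sought a training method whose cost grows polynomially with the number of samples $N$ and the number of agents $M$. Their interior-point algorithm aims at a local optimum of a relaxed problem, in which the assignment of samples need not be realizable by the gate. Recent guarantees for expectation-maximization assume a generative model [6]. The output error of (1) can be minimized exactly by enumeration [18], but the exponent of $N$ in the running time then grows with $M$. Statistical analyses show that a mean squared error of order $M/N$ is attainable, up to logarithms [12]. Efficient estimators with this rate are known for intervals [1] and for partitions into axis-parallel rectangles [7] [10] [11]. Polynomial-time methods based on simplices have been given for bivariate surface approximation [2] and convex regression [17]. These results leave open what can be guaranteed in polynomial time for a general gate with many agents.

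This paper answers that question for every fixed $R$. Throughout,

$$k=\lceil R/2\rceil .$$

The first contribution is that about $M^k$ agents are sufficient and, under a planted clique hypothesis, necessary to match the globally best $M$-agent network in polynomial time. The second is that the polynomial-time estimation rate is $M^k/N$, up to logarithms, under the corresponding hypothesis for hypergraphs. Efficiency is therefore almost free for $R\le2$, and it has a polynomial price from $R=3$ on.

The upper bounds combine known tools: Clarkson's hierarchy for nearest-neighbor search [8], dynamic programming over partitions [2] [11], regular refinement of subdivisions [9], and randomized rounding [26]. The lower bounds belong to the line of planted clique reductions in [4] [5] [20]. The closest is that of Pananjady and Samworth [24], who use hypergraph cliques to limit adaptation in isotonic regression with unknown permutations. Here the inputs are fully observed, and the clique is hidden in the geometry of the gate. The training lower bound also uses randomized graph products [3], which were applied to planted clique in [21].

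Section 2 states the two problems and section 3 gives the algorithms. Section 4 summarizes the theorems. Section 5 constructs the networks used in the lower bounds, and section 6 discusses what remains open. The proofs are in appendix A.

## 2 Modular Neural Networks

As in [25], the activity levels are Gaussian:

$$a_m(z)=q(m)\,e^{-\beta\|z-\omega_m\|^2},\qquad \beta>0,\quad q(m)>0,\quad \textstyle\sum_m q(m)=1 .$$

The function $h_m(z)=\ln a_m(z)+\beta\|z\|^2$ is affine, and we call it the *score* of agent $m$. Conversely, any affine scores $v_m^Tz+w_m$ are obtained, up to a common constant, by taking $\omega_m=v_m/(2\beta)$ and $q(m)\propto e^{w_m+\beta\|\omega_m\|^2}$. A gate may therefore be specified by its scores.

Ties go to the smallest index. On finitely many inputs, ties can be removed without changing any selection, by subtracting a small multiple of $m$ from $h_m$. The agents of [25] have no intercepts $c_m$. The results for networks hold in that case too (see section 5.1).

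Fix inputs $z_1,\dots,z_N\in\mathbb R^R$ with $N\ge3$, and identify a network with its output vector $g\in\mathbb R^N$. For desired outputs $y\in\mathbb R^N$, let

$$\mathrm{OPT}_M=\min\{\|y-g\|^2:\ g\text{ is a network with at most }M\text{ agents}\}.$$

This is the error of the network as deployed, with the gate making every selection.

**Problem 1 (Training).** Given rational data $(z_j,y_j)$ and an integer $M$, find a network with error at most $\mathrm{OPT}_M$ and with few agents.

**Problem 2 (Estimation).** Given the inputs, an integer $M$, and $y=f+\xi$, compute an estimate $\hat f\in\mathbb R^N$ with small *risk* $\frac1N\mathbb E\|\hat f-f\|^2$. Here $f$ is an unknown network with at most $M$ agents, and $\xi$ has independent standard Gaussian entries.

The estimate in Problem 2 need not be a network. The dimension $R$ is fixed, and the degree of a polynomial running time may depend on $R$ but not on $M$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $R$, which may change between occurrences. Problem 1 is posed in the bit model. For Problem 2, as in [5], reductions may sample and manipulate Gaussian variables at unit cost.

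## 3 Simplicial Training Algorithms

Both algorithms search over sets of samples cut out by simplices. Let $\mathcal S$ be the family of nonempty sets of the form

$$\{j:\ h_0(z_j)>0,\dots,h_R(z_j)>0\},\qquad h_0,\dots,h_R\text{ affine}.$$

It has at most $(3N)^{(R+1)^2}$ members and can be listed in polynomial time (Fact 1 in the appendix). For $S\in\mathcal S$, let $g_S$ be a least-squares agent for the samples in $S$, and let $e(S)$ be its error on $S$.

### 3.1 Hierarchies of gates

A partition $S_1,\dots,S_r$ of a set of samples is a *gate partition* if there are affine scores with

$$h_m(z_j)>h_{m'}(z_j)\qquad\text{for all }j\in S_m,\ m'\ne m.\tag{2}$$

Such scores can be found by linear programming when they exist.

Suppose that each $S_m$ has its own gate partition, with scores $h_{m,1},h_{m,2},\dots$. For sufficiently small $\eta>0$, the scores

$$h_m+\eta\,h_{m,l}\tag{3}$$

realize the refined partition. Indeed, the finitely many strict inequalities (2) still determine $m$, and the second term then determines $l$. By induction, the leaves of any tree of gate partitions form a gate partition. Thus, on a finite sample, a hard-gated hierarchical mixture [16] can be replaced by a single gate without adding agents.

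### 3.2 Training by dynamic programming

The following algorithm finds the best tree whose nodes lie in $\mathcal S$ and have at most $b$ children. The constant $b=b(R,\delta)$ is chosen in the proof of Theorem 1.

**Algorithm 3.1 (Training)**

1. Set $K=\min\{N,\lfloor bM^{k+\delta}\rfloor\}$.
2. For $S\in\mathcal S$ in order of increasing size, and for $L=1,\dots,K$, let $E(S,L)$ be the minimum of $e(S)$ and all sums
$$E(S_1,L_1)+\dots+E(S_r,L_r).$$
Here $2\le r\le b$, the sets $S_1,\dots,S_r\in\mathcal S$ form a gate partition of $S$, and the $L_m$ are positive integers with sum at most $L$.
3. Trace back from $E(\{1,\dots,N\},K)$ to obtain the leaves of an optimal tree.
4. Solve (2) for these leaves, and give each leaf $S$ the agent $g_S$.

### 3.3 Estimation by linear programming

For Problem 2 the loss of $M^\delta$ can be avoided by using a fractional partition. Let $C_1$ be the constant in Lemma 5.

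**Algorithm 3.2 (Estimation)**

1. Set $K=\lceil C_1M^k\rceil$ and solve the following program to within additive error $1$.
$$\begin{aligned}\text{minimize:}\quad&\textstyle\sum_{S\in\mathcal S}x_S\,e(S)\\ \text{subject to:}\quad&\textstyle\sum_{S\ni j}x_S=1\ \ (j=1,\dots,N),\qquad \sum_Sx_S\le K,\qquad x\ge0 .\end{aligned}$$
2. Return $\hat f_j=\sum_{S\ni j}x_S\,g_S(z_j)$.

## 4 Theoretical results

The lower bounds are reductions from the following problem. A random $k$-uniform hypergraph on $\nu$ vertices contains each possible edge independently with probability $1/2$. In the *planted* version, all edges inside a uniformly random set of $\lceil\nu^\gamma\rceil$ vertices are added. A randomized algorithm *detects* the clique if it distinguishes the two versions with error probabilities summing to at most $1/2$ for all large $\nu$. Two conjectures are relevant.

- **(H1)** In ordinary graphs, for some $\gamma\in(0,1/2)$, detection is impossible in time $\nu^{o(\log\nu)}$ (see [21]).
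- **(H2)** In $k$-uniform hypergraphs, for every $\gamma\in(0,1/2)$, detection is impossible in polynomial time (see [19]).

For $k=2$, (H2) is the usual planted clique conjecture. The theorems are stated as unconditional reductions.

### 4.1 Number of agents

**Theorem 1 (Appendix A)** *Fix $R\ge1$ and a rational $\delta>0$. Algorithm 3.1 is deterministic and runs in polynomial time. On every training set it returns a network with at most $b(R,\delta)\,M^{k+\delta}$ agents and error at most $\mathrm{OPT}_M$.*

For $R\le2$ the exponent $k=1$ is plainly optimal. The next theorem shows that, under (H1), it is optimal in every dimension.

**Theorem 2 (Appendix A)** *Fix $R\ge3$, $\delta\in(0,1)$ and $C_0\ge0$. Suppose that a randomized polynomial-time algorithm returns, with probability at least $2/3$, a network with at most $M^{k-\delta}(\ln N)^{C_0}$ agents and error at most $\mathrm{OPT}_M+M^{k-\delta}$. It need only do so for integer inputs with coordinates of magnitude at most $N$ and outputs in $\{-1,0,1\}$. Then, for every $\gamma\in(0,1)$, a planted clique in an ordinary graph can be detected in time $\nu^{O(\sqrt{\log\log\nu})}$.*

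### 4.2 Estimation error

**Theorem 3 (Appendix A)** *In Problem 2, exact least squares over $M$-agent networks has risk at most $CM\ln N/N$. Algorithm 3.2 runs in polynomial time and has risk at most*

$$C\,\frac{M^k\ln^2N}{N}.$$

The first bound is standard. It is optimal up to the logarithm, since on $N\ge M$ distinct inputs the networks contain an $M$-dimensional subspace. The second bound is nearly optimal among efficient estimators.

**Theorem 4 (Appendix A)** *For $R\ge3$ there is $c>0$ with the following property. Let $\gamma\in(0,1)$. Suppose that a polynomial-time estimator has risk at most*

$$c\,\frac{M^k}{N\ln N}$$

*on every instance with $N$ large and $N^{\gamma/k}\le M\le7kN^{\gamma/k}$. Then a planted clique of size $\lceil\nu^\gamma\rceil$ in a $k$-uniform hypergraph can be detected in polynomial time.*

*If $R$ is even, the conclusion holds even when the estimator is required to work only for targets that are maxima of at most $M$ affine functions.*

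A maximum of $M$ affine functions is a network whose scores equal its agents, so Theorem 3 applies to it. Under (H2), Theorems 3 and 4 determine the optimal polynomial-time risk to within a factor $O(\ln^3N)$ when $M$ is of order $N^\alpha$, for any $0<\alpha<1/(2k)$.

## 5 Examples

The lower bounds rest on networks with $O(s)$ agents that single out $s^k$ scattered samples. Index the samples by tuples $i=(i_1,\dots,i_k)\in\{1,\dots,n\}^k$, so that $N=n^k$. A *box* is a set

$$B=B_1\times\dots\times B_k,$$

where the $B_a$ are arbitrary nonempty subsets of $\{1,\dots,n\}$. A *gap* on axis $a$ is a pair $p<p'$ of consecutive elements of $B_a\cup\{0,n+1\}$. A tuple lies outside $B$ exactly when $p<i_a<p'$ for some axis $a$ and some gap on that axis. In both examples the inputs do not depend on $B$.

### 5.1 A box selected by a gate

Take the inputs

$$z(i)=(i_1,\dots,i_k,\ i_2^2-i_1^2,\dots,i_k^2-i_1^2)\in\mathbb Z^{2k-1},\tag{4}$$

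and append a zero coordinate if $R=2k$. Use two kinds of agents:

- for each $p\in B_1$, an agent with output $1$ and score $i_1^2-(i_1-p)^2$;
- for each gap $p<p'$ on each axis $a$, an agent with output $0$ and score $i_1^2+(i_a-p)(p'-i_a)-\tfrac12$.

All these scores are affine in $z(i)$. If $i\in B$, an agent of the first kind scores $i_1^2$, while those of the second kind score at most $i_1^2-\frac12$. If $i\notin B$, an agent of the second kind scores at least $i_1^2+\frac12$, while those of the first kind score at most $i_1^2$. The network therefore computes the indicator $1_B$, using

$$|B_1|+k+\textstyle\sum_a|B_a|\tag{5}$$

agents.

If intercepts are forbidden, add $N^3$ to the first input coordinate and replace the output $1$ by $z_1/N^3$. Each output changes by at most $N^{-2}$, which affects neither lower bound, apart from the magnitude of the inputs. The proofs of the upper bounds do not use intercepts.

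### 5.2 A box hidden in a convex function

For $R=2k$, put $\tau=N^2$ and take

$$z(i)=(\tau^{i_1},\tau^{-i_1},\dots,\tau^{i_k},\tau^{-i_k}).\tag{6}$$

These numbers have $O(n\log N)$ bits. Exponentially spaced point sets of a similar kind are used for a different purpose in [13]. Define

$$F_B=\max\Big\{-1,\ \max_{a}\ \max_{\text{gaps }p<p'\text{ on axis }a}\big(-\tau^{\,i_a-p'}-\tau^{\,p-i_a}\big)\Big\}.$$

This is a maximum of $1+k+\sum_a|B_a|$ affine functions of $z(i)$. A gap's term lies in $[-2/\tau,0]$ when $p<i_a<p'$, and is below $-1$ otherwise. Hence

$$|F_B+1_B|\le2/N^2\quad\text{at every input.}\tag{7}$$

## 6 Discussion

A gate with $M$ agents has $O(M)$ parameters, but its regions can have on the order of $M^{\lceil R/2\rceil}$ vertices. The first number governs what is statistically possible. Under (H1) and (H2), the second governs what is possible in polynomial time. In particular, no polynomial-time variant of expectation-maximization or of the method of [25] can guarantee a smaller exponent.

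The algorithms establish what is possible and are not meant for direct use, since their running times have large degrees. The lower bounds use specially placed inputs and concern errors very close to the optimum. They leave open uniformly distributed inputs, noise-free data, and training to within a constant factor of $\mathrm{OPT}_M$. For max-affine targets in odd dimension, the exponent is located only between $\lfloor R/2\rfloor$ and $\lceil R/2\rceil$.

## A Appendix

Four standard facts are used.

**Fact 1.** A list of $m\ge1$ affine forms in $d$ variables has at most $(3m)^d$ sign patterns. For fixed $d$ they can be listed in polynomial time, by adding one form at a time and testing each extension by linear programming.

**Fact 2 ([22]).** A $d$-dimensional polytope with $m$ facets has $O(m^{\lfloor d/2\rfloor})$ vertices, for fixed $d$.

**Fact 3 (the $\epsilon$-net theorem for halfspaces [14]).** Let $H$ be a finite nonempty set of affine functions on $\mathbb R^R$, and let $r\ge3$. There is a nonempty $H'\subseteq H$ with $|H'|\le r$ such that, at every point, at most $C|H|\ln r/r$ members of $H$ strictly exceed all members of $H'$.

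**Fact 4 (hypercontractivity [23]).** If $X$ is a polynomial of degree at most $k$ in independent uniform signs, then $\|X\|_w\le(w-1)^{k/2}\|X\|_2$ for $w\ge2$. By Markov's inequality, $\Pr(|X|>3w^{k/2}\|X\|_2)\le e^{-w}$.

### A.1 Training proofs

**Lemma 5** *Let $\Delta$ be an $R$-simplex with no input on its boundary. Let $H$ be a set of $r$ affine functions whose constant terms are generic. Then $\Delta$ can be cut into at most $C_1r^k$ simplices such that*

1. *no input lies on the boundary of any of them;*
2. *on each of them, one member of $H$ is maximal throughout;*
3. *they induce a gate partition of the samples in $\Delta$.*

**Proof:** For large $u_0$, consider the polytope

$$\Pi=\{(z,u):\ z\in\Delta,\ \max_{h\in H}h(z)\le u\le u_0\}.$$

It has dimension $R+1$ and at most $r+R+2$ facets, and it is simple by genericity. Since $\lfloor(R+1)/2\rfloor=k$, Fact 2 gives it $O(r^k)$ vertices. Each vertex lies in $(R+1)!$ maximal chains of faces.

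The lower facets of $\Pi$ project onto the cells of $\Delta$ on which one member of $H$ is maximal. By genericity, the inputs in $\Delta$ are interior to these cells, so the cells induce a gate partition. We cut each cell into one simplex for each maximal chain of its faces. This gives the required count and property 2.

At an intermediate stage, a piece has the form $\mathrm{conv}(p_1,\dots,p_d,F)$. Here $F$ is a face of the cell of dimension $R-d$, the piece is full-dimensional, and its inputs lie in its interior. Initially $d=0$ and $F$ is the whole cell. Each input in the piece has a unique expression as a convex combination

$$z=\theta_1p_1+\dots+\theta_dp_d+\theta x,$$

with positive coefficients and with $x$ in the relative interior of $F$.

If $F$ is not a vertex, choose $p$ in its relative interior. The pyramids $\mathrm{conv}(p,G)$ over the facets $G$ of $F$ subdivide $F$. For generic $p$, each of the finitely many points $x$ is in the relative interior of one pyramid. Cut the piece into the sets $\mathrm{conv}(p_1,\dots,p_d,p,G)$. Their boundaries contain no input.

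Let $h_G$ be the affine function that vanishes at $p_1,\dots,p_d,p$ and equals $1$ on $G$. On $F$ we have $h_G\le1$, with equality only on $G$. Suppose that $x=(1-\theta')p+\theta'x'$, with $\theta'>0$ and $x'$ in the relative interior of $G$. Then $h_G(z)=\theta\theta'$, and $h_{G'}(z)<\theta\theta'$ for every other facet $G'$. So this cut induces a gate partition.

After $R$ stages all pieces are simplices, and (3) gives property 3. □

**Proof of Theorem 1:** By Fact 1, a set of samples has $N^{O(b)}$ gate partitions into at most $b$ parts, and they can be listed in polynomial time. There are at most $N^b$ choices of the $L_m$ for each. Least squares and linear programming take polynomial time in the bit model, and step 4 is feasible by (3).

It remains to exhibit an admissible tree with at most $bM^{k+\delta}$ leaves and error at most $\mathrm{OPT}_M$. Fix an optimal network with no ties on the inputs, and let $r$ be a large constant.

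Following [8], we build a tree whose internal nodes carry a simplex $\Delta$ and a set $H$ of scores. The invariant is that every input in $\Delta$ has the score of its original agent as its unique winner in $H$. The root carries all the scores and a simplex with all the inputs in its interior. At each node, first perturb the constant terms slightly so that they are generic. This preserves the invariant.

If $|H|\le r$, apply Lemma 5 to $H$ and make the resulting simplices leaves. The samples in any such leaf belong to a single original agent.

If $|H|>r$, apply Lemma 5 to the subset $H'$ given by Fact 3. Let $\Delta'$ be a resulting simplex, and let $h$ be the member of $H'$ that is maximal on it. Give this child the score $h$, together with every member of $H$ that exceeds $h$ at some vertex of $\Delta'$. A discarded score is at most $h$ throughout $\Delta'$, so the invariant is preserved. The number of scores retained is at most

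$$1+(R+1)\,C\,|H|\,\frac{\ln r}{r}\le\frac{|H|}{\rho},\qquad\rho=\frac{r}{C'\ln r},$$

where $C'\ge1$ depends only on $R$.

Put $b=\lceil C_1r^k\rceil$, and choose $r$ so large that $\rho\ge2$ and $b\le\rho^{k+\delta}$. Every node has at most $b$ children. Since $\rho\le r$, the depth is at most $1+\log_\rho M$. The number of leaves is therefore at most

$$b^{\,1+\log_\rho M}\le bM^{k+\delta}.$$

Delete the nodes that contain no samples and contract those with one child. There are now at most $N$ leaves, and every node's sample set lies in $\mathcal S$. Each leaf could use its original agent, so its least-squares agent does at least as well. The total error is at most $\mathrm{OPT}_M$. □

**Proof of Theorem 2:** We are given a graph on $\nu$ vertices. "With high probability" means with probability tending to $1$ as $\nu\to\infty$.

*Parameters.* Put $\lambda=\lceil\log_2\nu\rceil$ and $\epsilon=\gamma/4$, and define

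$$s=\lambda^{\lceil(k+3+2C_0)/\delta\rceil},\qquad M=3ks,\qquad L=\lfloor M^{k-\delta}\lambda^{2C_0}\rfloor,$$

$$w=L\lambda^3,\qquad A=k\lambda^{k-1}w,\qquad U=9w^kA\lambda^4 .$$

These are all bounded by fixed powers of $\lambda$, and $A=O(s^k/\lambda)$. We can therefore choose an integer $t=O(\sqrt{\log\lambda})$ such that

$$kA\,2^{\,t-\epsilon^2t^2/2}\le\tfrac12,\qquad U\,2^{\,t-t^2}\le e^{-1}.\tag{8}$$

Let $v=\lfloor\nu/(kt)\rfloor$, $n=\lfloor v^{(1-2\epsilon)t}\rfloor$ and $N=n^k$. Then $N=\nu^{O(t)}$, and $\ln N\le\lambda^2$ for large $\nu$.

*The training set.* Fix $kt$ disjoint blocks $V_{a,l}$ of $v$ vertices each, for $1\le a\le k$ and $1\le l\le t$. A *position* is a pair $(a,p)$ with $1\le a\le k$ and $1\le p\le n$. Independently, give each position a uniform sign $\sigma(a,p)$ and a uniform *word* in $V_{a,1}\times\dots\times V_{a,t}$.

Two positions on different axes are *linked* if all $t^2$ pairs of vertices from their two words are edges. A tuple $i$ is *active* if its positions $(a,i_a)$ are pairwise linked. Use the inputs (4) and the outputs

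$$y_i=\begin{cases}\prod_a\sigma(a,i_a)&\text{if }i\text{ is active},\\0&\text{otherwise.}\end{cases}$$

Define the *gain* of $g$ as $\|y\|^2-\|y-g\|^2$. Run the training algorithm, and report a clique if it returns a network with at most $L$ agents and gain at least $s^k/2$. This takes time $\nu^{O(t)}$.

*The planted case.* The number of clique vertices in a block is hypergeometric with mean $\nu^{4\epsilon-o(1)}$. By Chebyshev's inequality, with high probability every block has at least $v^{3\epsilon}$ of them. A position then has a positive sign and a word inside the clique with probability at least $v^{(3\epsilon-1)t}/2$. The number of such positions on an axis is binomial with mean at least $v^{\epsilon t}/4$, which is far larger than $s$.

With high probability, then, there is a box $B$ with all sides of size $s$ on which $y=1$. By (5), $1_B$ is a network with at most $M$ agents, and its gain is $s^k$. Since $M^{k-\delta}=o(s^k)$, a clique is reported with probability at least $2/3-o(1)$.

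*The unplanted case.* We show that, with high probability, every network with at most $L$ agents has gain at most $4A+1=o(s^k)$.

Let $\mathcal T$ be the family of all sets $\{i:g_i>u\}$ and $\{i:g_i<u\}$, where $g$ is such a network and $u$ is real. Each is determined by the signs of $O(NL^2)$ linear forms in $O(L)$ parameters. Fact 1 gives $\ln|\mathcal T|=O(L\lambda^2)$, so

$$N|\mathcal T|e^{-w}\to0.\tag{9}$$

**Step 1.** *With high probability, the words of any $r\le kA$ positions contain at least $\epsilon tr$ distinct vertices.*

Different axes use disjoint blocks, so it suffices to treat one axis. Reveal the $tr$ letters one at a time. Each repeats an earlier letter with conditional probability at most $r/v$, and failure requires more than $(1-\epsilon)tr$ repeats. The failure probability for a given $r$ is therefore at most

$$n^r\,2^{tr}(r/v)^{(1-\epsilon)tr}\le(2rv^{-\epsilon})^{tr}.$$

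The sum over $1\le r\le kA$ tends to zero.

**Step 2.** *With high probability, every nonempty set of at most $kA$ positions has a member linked to fewer than $\lambda$ of the others.*

Fix words satisfying Step 1, and use the randomness of the graph. A counterexample is specified by $r\le kA$ positions and, for each of them, $\lambda$ partners among these positions on other axes. Since $kn\le2^{\lambda t}$, there are at most $(2^tkA)^{\lambda r}$ specifications.

By Step 1 the words contain at least $\epsilon tr$ vertices. By Step 1 applied to the partners, each of these vertices must be adjacent to at least $\epsilon t\lambda$ specified vertices. So at least $\epsilon^2t^2\lambda r/2$ specified edges must be present. By (8), the total probability is at most $\sum_{r\ge1}2^{-\lambda r}$, which tends to zero.

We record a consequence. Suppose that $A$ active tuples together use $r$ positions, so $r\le kA$. Repeatedly remove a position with fewer than $\lambda$ remaining links. Each removal destroys at most $\lambda^{k-1}$ of the tuples, so $r\ge A/\lambda^{k-1}=kw$. Hence *among any $A$ active tuples, some $w$ have distinct coordinates on one axis.*

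**Step 3.** *With high probability, every $T\in\mathcal T$ contains at most $A\lceil|T|/U\rceil$ active tuples.*

Consider a possible word on one axis and a block belonging to another axis. The number of vertices in the block adjacent to the entire word is binomial with mean $v2^{-t}=\nu^{1-o(1)}$. There are only $\nu^{O(t)}$ such pairs of a word and a block. By the Chernoff bound, with high probability all these numbers are at most $v2^{1-t}$.

Fix such a graph, and now use the randomness of the words. Take $w$ tuples with distinct coordinates on axis $a$, and condition on the words of the other axes. These tuples are then active independently, each with probability at most $(2^{1-t})^t$. By (8), a fixed set of at most $U$ tuples contains $w$ active tuples with distinct coordinates on some axis with probability at most

$$k\,(U2^{\,t-t^2})^w\le ke^{-w}.$$

Split each $T\in\mathcal T$, in a way fixed in advance, into $\lceil|T|/U\rceil$ pieces of size at most $U$. There are at most $N|\mathcal T|$ pieces in all. By (9) and the consequence of Step 2, with high probability every piece has fewer than $A$ active tuples.

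**Step 4.** *With high probability, every $T\in\mathcal T$ satisfies*

$$\Big|\sum_{i\in T}y_i\Big|\le A+\frac{\sqrt{2|T|}}{\lambda^2}.\tag{10}$$

Fix a graph and words satisfying Step 3. If $|T|\le U$, the sum has at most $A$ nonzero terms. Otherwise it is a sum of at most $2A|T|/U$ distinct monomials of degree $k$ in the signs. By Fact 4, except with probability $e^{-w}$, its magnitude is at most

$$3w^{k/2}\sqrt{2A|T|/U}=\sqrt{2|T|}/\lambda^2.$$

Now take a union bound using (9).

**Step 5.** Assume (10). Let $g$ be a network with at most $L$ agents, and let $\tilde g$ be $g$ clipped to $[-1,1]$. Clipping does not reduce the gain, because $|y_i|\le1$. We have

$$\langle\tilde g,y\rangle=\int_0^1\Big(\sum_{g_i>u}y_i-\sum_{g_i<-u}y_i\Big)du\le2A+\frac2{\lambda^2}\int_0^1\sqrt{\#\{i:|\tilde g_i|>u\}}\;du .$$

Let $g^*_1\ge g^*_2\ge\cdots$ be the numbers $|\tilde g_i|$ in decreasing order. The last integral equals

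$$\sum_jg^*_j\big(\sqrt j-\sqrt{j-1}\big)\le\sum_j\frac{g^*_j}{\sqrt j}\le\|\tilde g\|\sqrt{1+\ln N}.$$

Thus $\langle\tilde g,y\rangle\le2A+\|\tilde g\|$ for large $\nu$. The gain of $g$ is at most

$$2\langle\tilde g,y\rangle-\|\tilde g\|^2\le4A+2\|\tilde g\|-\|\tilde g\|^2\le4A+1 .$$

In the unplanted case, a clique is therefore reported with probability $o(1)$. □

### A.2 Estimation proofs

A *list of length $L$* consists of sets $S_1,\dots,S_L\in\mathcal S$ that cover all samples, with an agent for each set. Its output at a sample is that of the agent of the first set containing the sample. Let $\mathcal G_L$ be the set of output vectors of lists of length $L$ and of networks with at most $L$ agents.

**Lemma 6** *In Problem 2 there is a random variable $W=W(\xi)$ with $\mathbb EW\le0$ such that, for all $L\ge1$ and all $g\in\mathcal G_L$,*

$$\|g-f\|^2\le2\big(\|y-g\|^2-\|y-f\|^2\big)+CL\ln N+W .$$

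**Proof:** By Fact 1 and the bound on $|\mathcal S|$, the set $\mathcal G_L$ is covered by at most $N^{CL}$ subspaces of dimension at most $(R+1)L$. Adjoin $f$ to each subspace, and call the resulting family $\mathcal V_L$. Let $P_V$ denote orthogonal projection onto $V$. For $g\in V\in\mathcal V_L$,

$$\|g-f\|^2-\big(\|y-g\|^2-\|y-f\|^2\big)=2\langle\xi,g-f\rangle\le\tfrac12\|g-f\|^2+2\|P_V\xi\|^2 .$$

The stated inequality follows with

$$W=4\sup_{L\ge1,\ V\in\mathcal V_L}\big(\|P_V\xi\|^2-C'L\ln N\big).$$

Since $\mathbb E\exp(\|P_V\xi\|^2/4)=2^{\dim V/2}$, summing over $L$ and $V$ gives $\mathbb Ee^{W/16}\le1$ when $C'$ is large. Jensen's inequality gives $\mathbb EW\le0$. □

**Proof of Theorem 3:** The bound for exact least squares is Lemma 6 with $L=M$.

For Algorithm 3.2, apply Lemma 5 to slightly perturbed scores of $f$ and a simplex with all inputs in its interior. This partitions the samples into at most $K$ members of $\mathcal S$, each served by one agent of $f$. The linear program is therefore feasible, and the solution $x$ found has value at most $\|y-f\|^2+1$. The program has polynomial size.

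Fix $y$. Draw sets $S$ independently, with probabilities proportional to $x_S$, until all samples are covered. Let $L$ be the number of draws, and let $g$ be the output of the resulting list with the agents $g_S$. Write $\mathbb E'$ for expectation over the draws.

Each draw covers a given sample with probability at least $1/K$. Hence $\Pr(L>u)\le Ne^{-u/K}$ for integers $u\ge0$, and

$$\mathbb E'L\le1+K(1+\ln N).$$

The first set that covers sample $j$ equals a given $S\ni j$ with probability exactly $x_S$. Consequently

$$\mathbb E'g=\hat f,\qquad\mathbb E'\|y-g\|^2=\sum_Sx_S\,e(S)\le\|y-f\|^2+1 .$$

By Jensen's inequality and Lemma 6,

$$\|\hat f-f\|^2\le\mathbb E'\|g-f\|^2\le2+CK\ln^2N+W .$$

Take the expectation over $\xi$ and divide by $N$. □

**Proof of Theorem 4:** We are given a $k$-uniform hypergraph on $\nu$ vertices. Put $\kappa=\lceil\nu^\gamma\rceil$, $n=\lfloor\nu/k\rfloor$, $N=n^k$ and $M=3\kappa$. For large $\nu$, $M$ lies in the stated range.

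Fix $k$ disjoint sets of $n$ vertices, and identify each with $\{1,\dots,n\}$. Every tuple $i$ is then a possible edge. In the planted case the clique determines a box $B$ consisting of edges. By Chebyshev's inequality, with probability $1-o(1)$ all its sides satisfy $|B_a|\ge\kappa/(2k)$. By (5), every multiple of $1_B$ is a network with at most $M$ agents on the inputs (4).

*Producing Gaussian outputs.* We use the rejection method of [5] [20]. Let $\mu=1/(4\sqrt{\ln N})$, and let $\varphi$ and $\varphi_\mu$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Put $\psi=\min\{1,\varphi_\mu/(2\varphi)\}$.

For each tuple $i$, draw standard Gaussians $X$ until one is accepted, and call that one $y_i$. Accept with probability $\psi(X)$ if $i$ is an edge, and with probability $1-\psi(X)$ otherwise. Stopping after $N$ draws per tuple changes the outcome with probability $o(1)$.

Let $\eta=\int(\varphi_\mu-2\varphi)_+$. Then

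$$\eta\le\Pr\Big(\mathcal N(0,1)>\frac{\ln2}{\mu}-\frac\mu2\Big)\le N^{-2},\qquad\int\varphi\psi=\frac{1-\eta}2 .$$

For an edge, $y_i$ has density $\min\{2\varphi,\varphi_\mu\}/(1-\eta)$, which is within $\eta$ of $\varphi_\mu$ in total variation. Mixing the densities for edges and non-edges with weights $(1-\eta)/2$ and $(1+\eta)/2$ gives exactly $\varphi$. Their equal mixture is therefore within $\eta/2$ of $\varphi$.

Conditionally on the clique, the law of $y$ is thus within $o(1)$ in total variation of the law of $\mu1_B+\xi$. Run the estimator on $y$. If $c$ is small enough, Markov's inequality gives

$$\|\hat f-\mu1_B\|^2\le\frac{\mu^2|B|}{32k}\tag{11}$$

with probability at least $9/10-o(1)$.

*The test.* Let $\hat B=\{i:\hat f_i>\mu/2\}$. The *degree* of a vertex is the number of tuples of $\hat B$ containing it. Sort the vertices on each axis by decreasing degree, and examine the $n^k$ boxes whose sides are initial segments. Report a clique if one of these boxes has all sides of size at least $\kappa/(4k)$ and at least $3/4$ of its tuples are edges.

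*The planted case.* Suppose that (11) holds. Each tuple in $\hat B\triangle B$ contributes at least $\mu^2/4$ to the left side, so $|\hat B\triangle B|\le|B|/(8k)$.

Let $\hat B_a$ be the set of vertices on axis $a$ with degree at least $|B|/(2|B_a|)$. It is an initial segment. Each vertex of $\hat B_a\triangle B_a$ lies in at least $|B|/(2|B_a|)$ tuples of $\hat B\triangle B$, and each tuple has one vertex on axis $a$. Hence

$$|\hat B_a\triangle B_a|\le\frac{|B_a|}{4k}.$$

It follows that $|\hat B_a|\ge\kappa/(4k)$ and that

$$\frac{|\hat B_a\cap B_a|}{|\hat B_a|}\ge1-\frac{|\hat B_a\triangle B_a|}{|\hat B_a\cup B_a|}\ge1-\frac1{4k}.$$

At least $3/4$ of the box $\hat B_1\times\dots\times\hat B_k$ therefore lies in $B$, and a clique is reported.

*The unplanted case.* Consider a box whose sides all have size at least $\kappa/(4k)$ and whose largest side has size $r$. Since $k\ge2$, it contains at least $r\kappa/(4k)$ tuples. By Hoeffding's inequality, the probability that at least $3/4$ of them are edges is at most $e^{-r\kappa/(32k)}$. There are at most $(n+1)^{kr}$ such boxes, and

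$$\sum_{r\ge1}\big((n+1)^ke^{-\kappa/(32k)}\big)^r\to0 .$$

So a clique is reported with probability $o(1)$, whatever the estimator returns.

*Max-affine targets.* If $R=2k$, use the inputs (6) and the outputs $-y$. By (7), $\|\mu F_B+\mu1_B\|\le2N^{-3/2}$. In the planted case, the law of $-y$ is therefore within $o(1)$ of the law of $\mu F_B+\xi$, and $\mu F_B$ is a maximum of at most $M$ affine functions. For small enough $c$, the negative of the estimate satisfies (11) with probability at least $9/10-o(1)$. The same test applies. □

## References

[1] Acharya, J., Diakonikolas, I., Li, J., and Schmidt, L. (2016). Fast algorithms for segmented regression. *Proceedings of ICML*.

[2] Agarwal, P.K., and Suri, S. (1998). Surface approximation and geometric partitions. *SIAM Journal on Computing*, **27**, 1016-1035.

[3] Berman, P., and Schnitger, G. (1992). On the complexity of approximating the independent set problem. *Information and Computation*, **96**, 77-94.

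[4] Berthet, Q., and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proceedings of COLT*.

[5] Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Proceedings of COLT*.

[6] Candocia, A., Varma, A., and Davenport, M. (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.

[7] Chatterjee, S., and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Annals of Statistics*, **49**.

[8] Clarkson, K.L. (1988). A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, **17**, 830-847.

[9] De Loera, J.A., Rambau, J., and Santos, F. (2010). *Triangulations: Structures for Algorithms and Applications.* Springer.

[10] Diakonikolas, I., Li, J., and Voloshinov, A. (2020). Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086.

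[11] Donoho, D.L. (1997). CART and best-ortho-basis: a connection. *Annals of Statistics*, **25**, 1870-1911.

[12] Ghosh, S., Nguyen, H., and Rinaldo, A. (2026). Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.

[13] Har-Peled, S. (2004). No, coreset, no cry. *Proceedings of FSTTCS*.

[14] Haussler, D., and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete and Computational Geometry*, **2**, 127-151.

[15] Jacobs, R.A., Jordan, M.I., Nowlan, S.J., and Hinton, G.E. (1991). Adaptive mixtures of local experts. *Neural Computation*, **3**, 79-87.

[16] Jordan, M.I., and Jacobs, R.A. (1994). Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, **6**, 181-214.

[17] Kur, G., and Putterman, E. (2022). An efficient minimax optimal estimator for multivariate convex regression. *Proceedings of COLT*.

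[18] Lauer, F. (2015). On the complexity of piecewise affine system identification. *Automatica*, **62**, 148-153.

[19] Luo, Y., and Zhang, A.R. (2020). Open problem: average-case hardness of hypergraphic planted clique detection. *Proceedings of COLT*.

[20] Ma, Z., and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*, **43**, 1089-1116.

[21] Manurangsi, P., Rubinstein, A., and Schramm, T. (2021). The strongish planted clique hypothesis and its consequences. *Proceedings of ITCS*.

[22] McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, **17**, 179-184.

[23] O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

[24] Pananjady, A., and Samworth, R.J. (2022). Isotonic regression with unknown permutations: statistics, computation and adaptation. *Annals of Statistics*, **50**.

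[25] Szymanski, P.T., Lemmon, M., and Bett, C.J. (1996). Hybrid interior point training of modular neural networks. *Technical Report ISIS-96-007*, University of Notre Dame.

[26] Young, N.E. (2000). K-medians, facility location, and the Chernoff-Wald bound. *Proceedings of SODA*.
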